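# A Short Proof of a Corrected Grid Bound for Log-Concave Rejection Sampling

Claude

*Autonomous unpublished manuscript*

Hörmann stated that for a twice differentiable bivariate log-concave density $f$, the tangent planes of $\log f$ at $N$ points of a regular grid give a hat of volume $1+O(1/N)$. For filled grids this is false without a further assumption: the normal distribution and a beta distribution are counterexamples. We give a short, complete proof of a corrected statement. In dimension $d$, on a bounded convex domain, the volume is $1+O(N^{-2/d})$ for every position of the grid if $f\Delta\log f$ is bounded, a condition implicit in the original argument. If this function is only integrable, the bound holds in expectation for a randomly shifted grid. Under decay conditions the same proof covers unbounded domains, with an error quadratic in the mesh. As a complement, the rate $N^{-2/d}$ holds for every log-concave density differentiable in the interior of its domain, if the $N$ points may be selected from a finer grid.

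Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Rejection method, log-concave distributions, hat function, design points

## 1. INTRODUCTION

Automatic generators for univariate log-concave distributions commonly build their hat from tangents of the log-density (see [Gilks and Wild 1992], [Hörmann 1995] and the monograph [Hörmann et al. 2004]). The volume $\alpha$ below the hat is the expected number of trials per variate, so one wants to know how fast it tends to one as the number $N$ of design points grows. In one dimension even the asymptotically optimal design points are known [Derflinger and Hörmann 2005].

For two dimensions, Theorem 1 of [Hörmann 2000] asserts that $\alpha=1+O(1/N)$ for twice differentiable densities and regular grids. A remark there adds $1+O(N^{-2/d})$ in dimension $d$. The proof passes to a bounded domain, compares the Taylor expansions of hat and density at each design point, and averages over the grid. The first step is not justified. The second needs a remainder that is uniform in the design point, which can fail where the density tends to zero. Each gap leads to a counterexample, so for filled grids the printed statement cannot be proved. We know of no complete proof of a corrected version.

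Related rates are known in approximation theory. They occur for polytopes approximating a convex body ([Dudley 1974], [Bronshtein and Ivanov 1975]) and for piecewise linear approximation of univariate log-concave densities [Diakonikolas et al. 2016]. They also occur for grid interpolation of Lipschitz convex functions on a cube ([Bonito et al. 2026], Lemma 2.4).

Our proof keeps the point of evaluation fixed and moves the point of contact towards the interior of the domain until it reaches a grid node. One derivative along this segment gives the whole error. Contraction towards an interior point is a standard device (see e.g. [Mangoubi and Vishnoi 2021]), as is the random shift of a grid [Cranley and Patterson 1976].

Section 2 contains the corrected theorem and its entire proof. Section 3 shows that it includes the cases in which the original Taylor estimate is uniform, and treats two situations where no assumption on second derivatives is needed. Section 4 gives the counterexamples and compares the proofs.

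## 2. TRANSFORMED DENSITY REJECTION ON A GRID

Let $f$ be a log-concave probability density on $R^d$. Its domain $K$, the interior of $\{f>0\}$, is convex. We always assume that $g=\log f$ is differentiable on $K$. A point of contact $p\in K$ gives

$$l_p(x)=g(p)+\nabla g(p)\cdot(x-p),\qquad h_p(x)=e^{l_p(x)}\ge f(x).$$

The hat $h$ is the infimum of the $h_p$ over the design points, and $\alpha=\int_K h\ge 1$.

The *regular grid* with mesh $\delta$ and shift $a$ consists of all points of $a+\delta Z^d$ in $K$. If $K$ is bounded, their number satisfies $N\le(1+\operatorname{diam}K/\delta)^d$ for every $a$. Hence $\delta^2=O(N^{-2/d})$ as $\delta\to0$.

Fix a half-open axis-parallel cube $B$, of side $b$, whose closure lies in $K$. Put $m=\inf_B f>0$ and $M=\sup_K f$. The supremum is finite, because $f\ge\sqrt{mf(x)}$ on the cube $(x+B)/2$ and $\int f=1$. The letters $C$ and $c$ denote positive constants that may depend on $f$ and $B$, but not on the grid.

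For twice differentiable $f$ the error is governed by the function

$$w=-f\,\Delta g=\frac{|\nabla f|^2}{f}-\Delta f\ \ge 0 .$$

THEOREM 1. *Let the log-concave density $f$ be twice differentiable on $K$, and let the design points be the regular grid with mesh $\delta\to0$ and shift $a$. Put $W(x)=(1+|x|)^2w(x)$.*

*(a) If $W(x)\le C(1+|x|)^{-d-1}$ on $K$, then $\alpha=1+O(\delta^2)$, uniformly in $a$.*

*(b) If $\int_K W<\infty$ and $a$ is uniform on $[0,\delta)^d$, then $E\alpha=1+O(\delta^2)$.*

*For bounded $K$ the assumptions say that $w$ is bounded and that $w$ is integrable, respectively. The error is then $O(N^{-2/d})$, which is $O(1/N)$ in the bivariate case.*

PROOF. Let $\varepsilon=\delta/b\le1/2$ and fix $x\in K$. The cube $(1-\varepsilon)x+\varepsilon B$ lies in $K$ and has side $\delta$. So it contains exactly one design point $p=(1-\varepsilon)x+\varepsilon z$, where $z\in B$. Move the point of contact from $x$ to $p$:

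$$q=(1-s)x+sz,\qquad H(s)=h_q(x),\qquad 0\le s\le\varepsilon .$$

Then $H(0)=f(x)$ and $H(\varepsilon)\ge h(x)$. As $l_q$ is affine, $f(q)=H(s)^{1-s}h_q(z)^s\ge H(s)^{1-s}m^s$. Therefore

$$H(s)\le f(q)\,\bigl(f(q)/m\bigr)^{s/(1-s)}\le (M/m)\,f(q). \tag{1}$$

With $v=z-x$ we have $\log H(s)=g(q)-s\,v\cdot\nabla g(q)$, and the first-order terms cancel on differentiation. The matrix $-\nabla^2g$ is positive semidefinite, so its norm is at most its trace. With (1) this gives

$$0\le H'(s)=-s\,H(s)\,v^T\nabla^2g(q)\,v\le (M/m)\,s\,|v|^2\,w(q).$$

An everywhere differentiable monotone function is the integral of its derivative. Since $|v|=|z-q|/(1-s)\le C(1+|q|)$, we obtain

$$h(x)-f(x)\le C\int_0^\varepsilon s\,W\bigl((1-s)x+sz\bigr)\,ds. \tag{2}$$

(a) As $|x|\le2|q|+|z|$, the right-hand side of (2) is at most $C\varepsilon^2(1+|x|)^{-d-1}$. Integrate over $x$.

(b) For each $x$, the point $p$ is uniform on its cube, so $z$ is uniform on $B$. Take expectations in (2) and integrate over $x$. For fixed $s$ and $z$, the substitution $x\mapsto q$ maps $K$ into $K$ with Jacobian $(1-s)^d\ge2^{-d}$. Hence $E\alpha-1\le C\,2^d\varepsilon^2\int_KW$. $\square$

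## 3. THE ASSUMPTIONS IN DETAIL

The argument of [Hörmann 2000] uses a bounded domain and the estimate $|h_p(x)-f(x)|\le C|x-p|^2$ for $x$ near $p$, with one constant for all possible points of contact. At $p$ the function $h_p-f$ and its gradient vanish, and its Laplacian equals $w(p)$. The estimate therefore forces $w\le2dC$. **Thus Theorem 1(a) applies whenever the uniform estimate behind the original proof holds.**

In particular, it applies on a bounded domain in both usual meanings of twice continuous differentiability.

- If $f$ is positive and $C^2$ on the closure of $K$, then $w$ is bounded by continuity.
- If $f$ is $C^2$ on all of $R^d$, let $\Lambda$ bound the norm of its Hessian. Then $0\le f(x-\nabla f(x)/\Lambda)\le f(x)-|\nabla f(x)|^2/(2\Lambda)$, which is the inequality of [Glaeser 1963]. Hence $w\le(d+2)\Lambda$.

A density that is positive and merely twice differentiable on a compact domain may have an unbounded Hessian. Its log-gradient is still continuous, hence bounded. The next result shows that the printed conclusion holds for every shift in this case too. It uses the familiar telescoping of slopes of a concave function, as does [Bonito et al. 2026].

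THEOREM 2. *If $K$ is bounded and $|\nabla g|\le L$ on $K$, then the regular grid gives $\alpha=1+O(N^{-2/d})$ as $\delta\to0$, uniformly in the shift.*

PROOF. Extend $g$ to $R^d$ as $\inf_{p\in K}l_p$, which is concave and $L$-Lipschitz. For $x\in K$ take $p$ as in the proof of Theorem 1 and put $y=2p-x$. Then

$$l_p(x)=2g(p)-l_p(y)\le 2l_x(p)-g(y)=g(x)+(l_x-g)(y).$$

The function $l_x-g$ is convex and nonnegative. The point $y$ lies in the convex hull of the points $x\pm re_i$, where the $e_i$ are the coordinate vectors and $r=2\varepsilon\sqrt d\operatorname{diam}K=O(\delta)$. Bounding $(l_x-g)(y)$ by the sum of the values at these points gives

$$l_p(x)-g(x)\le\sum_{i=1}^d\bigl(2g(x)-g(x+re_i)-g(x-re_i)\bigr).$$

The $i$-th term is $u(x)-u(x+re_i)$, where $u(x)=g(x)-g(x-re_i)$ satisfies $|u|\le Lr$. Its integral over any segment parallel to $e_i$ is therefore at most $2Lr^2$, and its integral over $K$ is $O(\delta^2)$. Finally, (1) used no second derivatives, so at $x$ we have $h-f\le h_p\,(l_p-g)\le(M^2/m)(l_p-g)$. $\square$

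One can also read "on a regular grid" more weakly, allowing the $N$ points to be selected from a grid that they need not fill. Then no additional assumption is needed. The proof below combines two known ideas. The first is the ratio-of-uniforms region ([Stefănescu and Văduva 1987], [Wakefield et al. 1991]), whose convexity and relation to tangent hats are used in [Leydold 2000] for $d=1$. The second is the construction of [Dudley 1974] and [Bronshtein and Ivanov 1975].

THEOREM 3. *Let $f$ be any log-concave density that is differentiable on its possibly unbounded domain $K$. For all large $N$ one can select $N$ design points from a sufficiently fine regular grid such that $\alpha=1+O(N^{-2/d})$.*

PROOF. Put $k=d+1$ and let $\Gamma$ be the open convex cone $\{(t,tx):t>0,\ x\in K\}$. For a positive continuous function $F$ on $K$, the set

$$A(F)=\{(t,tx)\in\Gamma:\ t^k\le F(x)\}$$

has volume $\frac1k\int_KF$. Write $A=A(f)$. For $p\in K$ the formula

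$$\lambda_p(t,tx)=t\,f(p)^{-1/k}\bigl(1-\nabla g(p)\cdot(x-p)/k\bigr)$$

defines a linear functional on $R^k$. From $1-u\le e^{-u}$ we get $\lambda_p(t,tx)\le t\,h_p(x)^{-1/k}$ on $\Gamma$, with equality for $x=p$. So the half-space $S_p=\{\lambda_p\le1\}$ contains $A(h_p)\supseteq A$, and its boundary passes through $y_p=f(p)^{1/k}(1,p)\in A$. It also follows that $A=\Gamma\cap\bigcap_{p\in K}S_p$ is convex. Having finite positive volume, $A$ is bounded and contains a ball, say with centre $o$ and radius $\rho$.

Let $n_p$ be the outer unit normal of $S_p$. The point $y_p+n_p$ has distance $1$ from $A$. Tile $R^k$ by cubes of small diameter $\eta$. For each cube containing some $y_p+n_p$ with $p$ rational, choose one such $p$ as a design point. All points of these cubes have distance between $1-\eta$ and $1+\eta$ from $A$. By Steiner's formula the volume of the $r$-neighbourhood of a bounded convex set is a polynomial in $r$, so this shell has volume $O(\eta)$. We have thus chosen $O(\eta^{-d})$ points.

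For every rational $x\in K$ there is a design point $p$ with $|(y_p-y_x)+(n_p-n_x)|\le\eta$. This extends to all $x\in K$, since a differentiable concave function has a continuous gradient. As $n_x\cdot(y_p-y_x)\le0$, and $4\,u\cdot u'\le|u+u'|^2$ for all vectors $u,u'$,

$$n_p\cdot(y_p-y_x)\le(n_p-n_x)\cdot(y_p-y_x)\le\eta^2/4. \tag{3}$$

Now let $y\in A(h)\setminus A$. The segment from $o$ to $y$ stays in $\Gamma$, so by continuity it contains a point $y_x=(1-\theta)o+\theta y$ with $x\in K$ and $0<\theta<1$. Take $p$ from (3). Since $S_p$ contains both $y$ and the ball,

$$\eta^2/4\ge(1-\theta)\,n_p\cdot(y_p-o)+\theta\,n_p\cdot(y_p-y)\ge(1-\theta)\rho .$$

Hence $A(h)$ lies in the dilate of $A$ about $o$ by the factor $(1-\eta^2/(4\rho))^{-1}$. Comparing volumes gives $\alpha=1+O(\eta^2)$.

Take $\eta$ to be a sufficiently large constant times $N^{-1/d}$. Add rational design points until there are $N$, which can only lower the hat. Their coordinates have a common denominator, so they lie on a regular grid. $\square$

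## 4. EXAMPLES AND COMPARISON

We consider two families used as test cases in [Hörmann 2000]. The bivariate beta density is proportional to $x^{a_1-1}y^{a_2-1}(1-x-y)^{a_3-1}$ on the triangle $x,y>0$, $x+y<1$. Here

$$w=f\cdot\left(\frac{a_1-1}{x^2}+\frac{a_2-1}{y^2}+\frac{2(a_3-1)}{(1-x-y)^2}\right).$$

Theorem 1(a) applies if each $a_i$ equals $1$ or is at least $3$. Theorem 1(b) applies if each $a_i$ equals $1$ or exceeds $2$. At the value $2$ the conclusion can fail.

*Counterexample 1 (bounded domain).* Let $f(x,y)=6x$ on the triangle, and take the regular grid with any shift. For a design point $p$ with abscissa $\xi$,

$$l_p(x,y)-g(x,y)=\frac x\xi-1-\log\frac x\xi=\int_x^\xi\frac{t-x}{t^2}\,dt .$$

If $x\ge\delta$ and $|x-\xi|\ge\delta/4$, the part of the integral with $|t-x|\le\delta/4$ is already at least $\delta^2/(128x^2)$. In each interval $[j\delta,(j+1)\delta]$, $j\ge1$, half of the values $x$ are this far from all abscissae of the grid. For these values $h-f\ge f\log(h/f)\ge3\delta^2/(64x)$. Integrating over $\delta<x<1/2$, $0<y<1/2$ and using $N\sim1/(2\delta^2)$, we get for small $\delta$

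$$\alpha-1\ge c\,\delta^2\log(1/\delta)\ge c'\,\frac{\log N}{N}.$$

So smoothness alone is not enough, even for a polynomial density and even in expectation.

Normal densities, also when restricted to a convex domain, satisfy Theorem 1(a). On the whole plane, however, the bound in terms of the mesh cannot be turned into the printed bound in terms of $N$.

*Counterexample 2 (unbounded domain).* Let $f$ be the standard bivariate normal density. Take any $n\times n$ square grid, with arbitrary mesh $\delta$, position and orientation, and let $N=n^2$. If $r(x)$ is the distance from $x$ to the nearest design point, then $h=fe^{r^2/2}$. Hence $\alpha-1\ge\frac12\int r^2f$.

Put $\eta=\min(\delta,1)$ and consider the discs of radius $\eta/4$ about design points that meet the unit disc. With doubled radii they have disjoint interiors and lie within distance $7/4$ of the origin. So the original discs cover at most $49/64$ of the unit disc, and $\alpha-1\ge c\eta^2$.

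The grid also lies in a half-plane $\{x\cdot e\le n\delta/2\}$ for some unit vector $e$. So $\alpha-1\ge\frac12P(X>n\delta/2+1)$, where $X$ is standard normal.

If $n\delta\ge\sqrt{\log N}$, the first bound is at least $c\log N/N$. Otherwise the second is at least $cN^{-1/4}$. In both cases

$$\alpha-1\ge c\,\frac{\log N}{N}.$$

The restriction to a bounded domain is therefore a real loss of generality.

We end by comparing the two proofs. If the Hessian of $g$ is bounded and every point of $K$ is within $O(\delta)$ of a design point, Taylor's formula gives $h\le fe^{C\delta^2}$ at once. We claim no simplification of that special case, and the incomplete sketch in [Hörmann 2000] takes fewer lines than our proof.

In general, completing that sketch requires control of the exponential pieces and of the cells cut by the boundary. Boundedness of $w$ does not give such control piece by piece. For $f$ proportional to $x^2$ on the triangle, $w$ is constant, but the piece at abscissa $\xi$ is proportional to $\xi^2e^{2x/\xi-2}$. At any fixed $x>0$ this tends to infinity as $\xi\to0$.

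The proof of Theorem 1 needs no cells, no separate treatment of the boundary and no truncation of the domain. The cube $(1-\varepsilon)x+\varepsilon B$ supplies both the design point and the bound (1), and one differentiation finishes the estimate.
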